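# A short proof of Morozov's principle for operators whose range is not dense

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the existence and uniqueness of the Tikhonov parameter selected by Morozov's principle when the operator does not have a dense range, as happens in data assimilation. We give a short proof of the theorem of Bourgeois and Dardé on this question. We take the smallest vector which fits the data up to the noise level, define the parameter as a ratio of two norms, and obtain the Tikhonov equation by expanding two squares. The only tool is the projection theorem in a Hilbert space. The duality theorems of the same authors, including those with a priori constraints, then follow by algebra.

# 1 Introduction

This article deals with the choice of the regularization parameter in inverse problems such as the following one. A function $u\in H^1(\Omega)$ is harmonic in a bounded domain $\Omega$, and it has to be reconstructed from a noisy measurement $f$ of its restriction to a subdomain $\omega$. Bourgeois and Dardé [3] write this problem as $Au=(0,f)$, where $Au=(Bu,u|_\omega)\in H_0^1(\Omega)\times L^2(\omega)$ and $(Bu,\mu)_{H_0^1(\Omega)}=\int_\Omega\nabla u\cdot\nabla\mu\,dx$. They apply the Tikhonov regularization and choose its parameter by Morozov's principle [12], which requires the discrepancy to equal the noise level $\delta$. The operator $A$ is not compact, since $B$ is the identity on $H_0^1(\Omega)$. Its range is not dense, since it is orthogonal to $(\mu,\Delta\mu)$ for all $\mu\in C_0^\infty(\omega)$. The main theorem of [3], namely its Theorem 2.1, covers this situation: the Morozov parameter exists and is unique as soon as $\delta$ lies strictly between the distance from the data to the range and the norm of the data.

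Statements of this kind have a long history, and incompatible equations were already considered by Morozov [13]. We know of three types of proof. The first one studies the discrepancy as a function of the parameter. It establishes continuity, strict monotonicity and the two limits at $0$ and $+\infty$, and then applies the intermediate value theorem. This is the method of [8] for compact operators with dense range. It is also the method of [3], where the solution is differentiated with respect to the parameter and the limit at $0$ is found by weak compactness. The second one reads the same properties from the spectral measure of $AA^*$ by dominated convergence, in the manner of [4]. It is short, but for a non-compact operator it rests on the general spectral theorem. The third one obtains the inverse of the parameter as a Lagrange multiplier for the residual method, which minimizes the norm under a bound on the discrepancy. The link between the residual method and the Tikhonov regularization is classical (see Ivanov [7] and Vasin [14], and also [9, 11]). The work closest to ours is that of Bonnefond and Maréchal [1, Theorem 7]. Under the same condition on $\delta$, and for more general penalties, they find the parameter by maximizing the Lagrange dual function, which they differentiate with the help of a formula for the subdifferential of a supremum.

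Our first objective is to prove the theorem without studying any function of the parameter, and without spectral theory, weak compactness or a multiplier theorem. We keep the classical starting point of the residual method. Our observation is that the parameter can be written down at once, in such a way that the defect in the Tikhonov equation is a direction along which the norm and the discrepancy both decrease. This defect must therefore vanish. Looking for a direction which improves an objective and a constraint together is an old idea in optimization [15]. What we propose is its use, with an explicit parameter and an explicit direction, as a complete proof of the theorem.

Our second objective is to show that the four other theorems of section 2 in [3] need no further analysis. They concern a dual problem, used in [2] to compute the Morozov solution, and modified in [3] by a projector following an idea from control theory (see [5]). We construct the solution of the dual problem from the Morozov solution, so that the coercivity lemma and the subdifferential calculus of [3] are not needed. We also find that this solution is unique.

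The paper has two further sections. In section 2 we prove the main theorem and then the duality theorems. In section 3 we return to data assimilation problems.

# 2 Morozov's principle by projection

## 2.1 The Tikhonov solution with a prescribed discrepancy

Let $V$ and $H$ be real Hilbert spaces (in the complex case, take the real parts of the scalar products). Let $A:V\to H$ be a bounded linear operator, which need not be injective, and let $g\in H$ be the noisy data. We use the projection theorem: a nonempty closed convex subset of a Hilbert space has a unique element of least norm. We also use its standard consequence $H=\overline{\operatorname{Range}A}\oplus\operatorname{Ker}A^*$. We denote by $g_\perp$ the orthogonal projection of $g$ on $\operatorname{Ker}A^*=(\operatorname{Range}A)^\perp$. Thus $\|g_\perp\|=\inf_{v\in V}\|g-Av\|$, and a residual $g-Av$ which belongs to $\operatorname{Ker}A^*$ is equal to $g_\perp$.

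For $\varepsilon>0$, the Tikhonov solution $u_\varepsilon\in V$ is defined by
$$(Au_\varepsilon,Av)+\varepsilon(u_\varepsilon,v)=(g,Av),\quad\forall v\in V,$$
that is, it is the unique solution to
$$A^*(g-Au_\varepsilon)=\varepsilon u_\varepsilon. \tag{1}$$
It is also the unique minimizer of $J_\varepsilon(v)=\|Av-g\|^2+\varepsilon\|v\|^2$, because $J_\varepsilon(u_\varepsilon+v)=J_\varepsilon(u_\varepsilon)+\|Av\|^2+\varepsilon\|v\|^2$.

The following statement is Theorem 2.1 of [3], without the injectivity assumption.

**Theorem 2.1.** *Assume that*
$$\|g_\perp\|<\delta<\|g\|. \tag{2}$$
*Then there is exactly one $\varepsilon>0$ such that $\|Au_\varepsilon-g\|=\delta$.*

*Proof.* The set $K=\{v\in V,\ \|Av-g\|\le\delta\}$ is closed and convex. By (2), it is nonempty and does not contain $0$. Let $u\ne0$ be its element of least norm and let $r=g-Au$. We have $\|r\|=\delta$, for otherwise $tu\in K$ for $t<1$ close to $1$. Hence $r\ne g_\perp$, so that $A^*r\ne0$. Let us set
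$$\varepsilon=\frac{\|A^*r\|}{\|u\|}>0,\qquad h=A^*r-\varepsilon u.$$
The vectors $A^*r$ and $\varepsilon u$ have the same norm, hence $2(A^*r,h)=\|h\|^2=-2\varepsilon(u,h)$. Expanding the squares, we get
$$\begin{aligned}
\|g-A(u+th)\|^2&=\delta^2-t\|h\|^2+t^2\|Ah\|^2,\\
\|u+th\|^2&=\|u\|^2-\frac{t}{\varepsilon}\|h\|^2+t^2\|h\|^2.
\end{aligned}$$
If $h\neq0$, then for small $t>0$ the vector $u+th$ belongs to $K$ and is shorter than $u$, which is impossible. So $h=0$, which is equation (1). Hence $u=u_\varepsilon$, and existence is proved.

Now assume that $\|Au_\eta-g\|=\delta$ for some $\eta>0$. Then $u_\eta\in K$, so $\|u\|\le\|u_\eta\|$ and $J_\eta(u)\le J_\eta(u_\eta)$. Hence $u_\eta=u$, and (1) gives $\eta u=A^*r=\varepsilon u$, that is $\eta=\varepsilon$. $\square$

**Remark 2.1.** *The vectors $A^*r$ and $\varepsilon u$ span a rhombus, and $h$ is one of its diagonals. The identity $2(A^*r,h)=\|h\|^2=-2\varepsilon(u,h)$ says that $h$ is orthogonal to the other diagonal $A^*r+\varepsilon u$. The uniqueness step is the usual comparison between penalized and constrained minimizers (see for example [11, Theorem 2.3]).*

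The properties of the discrepancy, on which the first two types of proof rely, can be recovered afterwards. The next corollary is not used in the sequel.

**Corollary 2.1.** *If $g\ne g_\perp$, the function $d(\varepsilon)=\|Au_\varepsilon-g\|$ is an increasing homeomorphism from $(0,+\infty)$ onto $(\|g_\perp\|,\|g\|)$. In particular, condition (2) is then necessary in Theorem 2.1.*

*Proof.* Since $A^*g\ne0$, equation (1) gives $u_\varepsilon\ne0$, and then $g-Au_\varepsilon\notin\operatorname{Ker}A^*$. The projection of $g-Au_\varepsilon$ on $\operatorname{Ker}A^*$ is $g_\perp$, hence $d(\varepsilon)>\|g_\perp\|$. Besides, $d(\varepsilon)^2<J_\varepsilon(u_\varepsilon)\le J_\varepsilon(0)=\|g\|^2$. By Theorem 2.1, $d$ is a bijection between the two intervals. Adding the inequalities $J_\varepsilon(u_\varepsilon)/\varepsilon\le J_\varepsilon(u_\eta)/\varepsilon$ and $J_\eta(u_\eta)/\eta\le J_\eta(u_\varepsilon)/\eta$, we obtain
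$$\left(\frac1\varepsilon-\frac1\eta\right)\left(d(\varepsilon)^2-d(\eta)^2\right)\le0.$$
So $d$ is increasing, and an increasing bijection between intervals is a homeomorphism. $\square$

## 2.2 The dual problem and the a priori constraints

Let $P$ be a compact orthogonal projector in $H$ whose range $F$ is contained in $\overline{\operatorname{Range}A}$. In other words, $F$ is finite dimensional and $\operatorname{Ker}A^*\subset F^\perp$. We set $Q=I-P$ and, following [3],
$$G_P(q)=\frac12\|A^*q\|^2+\delta\|Qq\|-(g,q),\qquad K_P=\{v\in V,\ \|Av-g\|\le\delta,\ PAv=Pg\}.$$
We first eliminate the constraint $PAv=Pg$ in order to apply Theorem 2.1.

**Lemma 2.1.** *If $\|g_\perp\|<\delta$, there exists $p\in H$ such that $r=g-AA^*p$ satisfies*
$$Pr=0,\qquad\|r\|\le\delta,\qquad(r,Qp)=\delta\|Qp\|. \tag{3}$$

*Proof.* For $z\in F\setminus\{0\}$ we have $(PAA^*z,z)=\|A^*z\|^2>0$. The map $PAA^*:F\to F$ is therefore injective, hence onto, and we can choose $z\in F$ such that $g_0=g-AA^*z\in F^\perp$. If $\|g_0\|\le\delta$, then $p=z$ satisfies (3).

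Assume now that $\|g_0\|>\delta$. Let $N=\operatorname{Ker}(PA)$, so that $N^\perp=A^*F$, the latter space being finite dimensional. Let $A_0:N\to F^\perp$ be the restriction of $A$. For $y\in F^\perp$, the vector $A_0^*y$ is the orthogonal projection of $A^*y$ on $N$.

We claim that $\operatorname{Ker}A_0^*=\operatorname{Ker}A^*$. The inclusion $\supset$ is clear. Conversely, if $y\in F^\perp$ and $A_0^*y=0$, then $A^*y=A^*\zeta$ for some $\zeta\in F$. Thus $y-\zeta\in\operatorname{Ker}A^*\subset F^\perp$, which forces $\zeta=0$ and proves the claim.

Since $g-g_0\in\operatorname{Range}A$, the projection of $g_0$ on $\operatorname{Ker}A_0^*$ is $g_\perp$, and Theorem 2.1 applies to $A_0$ and $g_0$. It provides $\varepsilon>0$ and $w\in N$ such that $r=g_0-Aw\in F^\perp$ satisfies $\|r\|=\delta$ and $A_0^*r=\varepsilon w$. The last equality implies that $w=A^*(r/\varepsilon+z')$ for some $z'\in F$. For $p=r/\varepsilon+z'+z$, we get $g-AA^*p=r$ and $Qp=r/\varepsilon$, whence (3). $\square$

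The next statement contains Theorems 2.2, 2.3 and 2.5 of [3]. Its proof uses the classical decomposition of the duality gap into nonnegative terms, a special case of which appears in the proof of [3, Lemma 2.2].

**Theorem 2.2.** *Assume that $\|g_\perp\|<\delta$. Then $G_P$ has a unique minimizer $p$ in $H$. The vector $u=A^*p$ is the unique element of least norm of $K_P$, and*
$$\|u\|^2+2G_P(p)=0.$$
*If in addition $P=0$ and $\delta<\|g\|$, then $p\ne0$, the parameter of Theorem 2.1 is $\varepsilon=\delta/\|p\|$, and $u=u_\varepsilon$.*

*Proof.* For $v\in K_P$ and $q\in H$, since $P(g-Av)=0$, we have
$$\frac12\|v\|^2+G_P(q)=\frac12\|v-A^*q\|^2+\Big(\delta\|Qq\|-(g-Av,Qq)\Big). \tag{4}$$
Both terms on the right are nonnegative. Let $p$ be any vector satisfying (3), which exists by Lemma 2.1, and let $u=A^*p$. Then $u\in K_P$, and both terms vanish for $(v,q)=(u,p)$. This gives $\|u\|^2+2G_P(p)=0$. Taking $v=u$ in (4) then shows that $p$ minimizes $G_P$. Taking $q=p$ shows that
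$$\|v\|^2-\|u\|^2\ge\|v-u\|^2,\quad\forall v\in K_P, \tag{5}$$
so that $u$ is the unique element of least norm of $K_P$.

Let $p'$ be another minimizer. Both terms on the right of (4) vanish for $(v,q)=(u,p')$, that is $A^*p'=u$ and $(r,Qp')=\delta\|Qp'\|$. In particular $p-p'\in\operatorname{Ker}A^*\subset F^\perp$, hence $p-p'=Qp-Qp'$. If $\|r\|<\delta$, the Cauchy–Schwarz inequality gives $Qp=Qp'=0$. If $\|r\|=\delta$, its equality case shows that $p-p'$ is a multiple of $r$, while $r\notin\operatorname{Ker}A^*$ because $r\ne g_\perp$. In both cases $p=p'$.

Lastly, assume that $P=0$ and $\delta<\|g\|$, and let $\varepsilon$ be given by Theorem 2.1. By (1), the vector $p=(g-Au_\varepsilon)/\varepsilon$ satisfies $A^*p=u_\varepsilon$ and (3). It is therefore the minimizer of $G_0$, and its norm is $\delta/\varepsilon$. $\square$

For completeness, we deduce the convergence results [3, Proposition 2.1 and Theorem 2.4]. The argument is the standard one based on approximate source conditions (see [6]).

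**Proposition 2.1.** *Assume that $A$ is injective and let $u^\dagger\in V$. For each $\delta>0$, let $g^\delta\in H$ satisfy $\|g^\delta_\perp\|<\delta$, $\|g^\delta-Au^\dagger\|\le\delta$ and $Pg^\delta=PAu^\dagger$. Let $u^\delta$ be the vector $u$ given by Theorem 2.2 for the data $g^\delta$. Then $u^\delta\to u^\dagger$ in $V$ when $\delta\to0$.*

*Proof.* Let $e=u^\dagger-u^\delta$. Since $u^\dagger$ and $u^\delta$ belong to $K_P$, we have $\|Ae\|\le2\delta$, and (5) with $v=u^\dagger$ reads $\|e\|^2\le(u^\dagger,e)$. Hence, for all $q\in H$,
$$\|e\|^2\le(u^\dagger-A^*q,e)+(q,Ae)\le\frac12\|u^\dagger-A^*q\|^2+\frac12\|e\|^2+2\delta\|q\|.$$
It follows that $\limsup_{\delta\to0}\|e\|\le\|u^\dagger-A^*q\|$. The right-hand side can be made arbitrarily small, because the injectivity of $A$ means that $A^*$ has a dense range. $\square$

# 3 Application to data assimilation problems

In the abstract framework of [3], one is given Hilbert spaces $V$, $M$, $O$, bounded operators $B:V\to M$ and $C:V\to O$, and a measurement $f\in O$. The equations $Bu=0$ and $Cu=f$ are regularized by the following mixed problem: find $(u_\varepsilon,\lambda_\varepsilon)\in V\times M$ such that for all $(v,\mu)\in V\times M$,
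$$\begin{cases}\varepsilon(u_\varepsilon,v)_V+(Cu_\varepsilon,Cv)_O+(Bv,\lambda_\varepsilon)_M=(f,Cv)_O,\\ (Bu_\varepsilon,\mu)_M-(\lambda_\varepsilon,\mu)_M=0.\end{cases} \tag{6}$$
Let us set $H=M\times O$, $A=(B,C)$ and $g=(0,f)$. We recover Corollary 3.1 of [3], which is applied there to the Laplace and heat equations.

**Corollary 3.1.** *Let $(\lambda_\perp,f_\perp)$ be the orthogonal projection of $(0,f)$ on $(\operatorname{Range}A)^\perp$. If $\delta>0$ satisfies*
$$\|\lambda_\perp\|_M^2+\|f_\perp\|_O^2<\delta^2<\|f\|_O^2,$$
*then there is exactly one $\varepsilon>0$ for which the solution to (6) satisfies*
$$\|\lambda_\varepsilon\|_M^2+\|Cu_\varepsilon-f\|_O^2=\delta^2.$$

*Proof.* The second equation of (6) means that $\lambda_\varepsilon=Bu_\varepsilon$, and the first one then reduces to (1). Since $Au_\varepsilon-g=(\lambda_\varepsilon,Cu_\varepsilon-f)$, the result is Theorem 2.1. $\square$
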